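# The Limits of Robust Inverse Reinforcement Learning under Action Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the loss caused by a transition dynamics mismatch can be avoided by a learner that sees only the expert's state occupancy. We consider the mismatch against which the robust Maximum Causal Entropy (MCE) IRL algorithm of Viano et al. is trained: an opponent replaces the expert's action with probability $\beta$. With discount factor $\gamma$, standard MCE IRL loses at most $\Gamma=\gamma\beta/(1-\gamma)^2$ relative to the unperturbed expert. We determine the minimax loss, including its leading constant, as $\beta/(1-\gamma)\to0$. It is $\frac{A-2}{A-1}\Gamma$ with $A\ge3$ actions and $\frac14\Gamma$ with two. More generally, for $A\ge3$, on the instances where MCE IRL loses at most $p\Gamma$, the best possible improvement is a fraction $p/(A-1)$ of that bound. A convex quadratic program followed by thresholding attains the optimum, whereas exact minimization of the robust MCE IRL objective can lose essentially all of $\Gamma$. Finally, unless $\mathsf{NP}=\mathsf{RP}$, efficient learners cannot beat the constant $\frac{A-2}{A-1}$ even when the demonstration determines an optimal policy.

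## 1 Introduction

Inverse reinforcement learning (IRL) infers a task from demonstrations. Many of its algorithms search for a policy whose occupancy measure equals that of the expert [4, 5, 6]. If the expert acts in a noisier environment than the learner, such a policy reproduces the expert's accidents along with its intentions.

Viano, Huang, Kamalaruban, Weller and Cevher [1] bounded the resulting loss for MCE IRL. They also proposed a robust variant, in which the learner trains against an opponent that takes control with probability $\beta=1-\alpha$. Their general guarantee for the robust method is weaker than their guarantee for the standard one. The main theoretical evidence in its favor is an example with three states and two actions [1, Theorem 4]. There the expert is perturbed by exactly such an opponent, and the robust method removes the whole loss.

We ask how far this improvement can be taken. We grant the learner the favorable conditions of that example: the mismatch is an action perturbation, its strength is known, and the expert's occupancy is known exactly. To our knowledge, neither a general guarantee better than that of occupancy matching nor a lower bound for all learners was available in this setting. Our contributions are the following:

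1. We determine the minimax performance gap to leading order, for every number of actions and every level of the gap of standard MCE IRL (Sections 3.1 and 3.2).
2. We give a four-state example on which exact minimization of the robust MCE IRL objective loses twice the minimax value, to leading order (Section 3.3).
3. We give a polynomial-time learner that attains the minimax gap to leading order. It also extends [1, Theorem 4] to all two-action problems with a worst-case opponent and no ties (Section 4).
4. We show that, with at least three actions, the worst-case lower bound persists for efficient learners when the data determine an optimal policy, unless $\mathsf{NP}=\mathsf{RP}$ (Section 5).

## 2 Problem Setup

### 2.1 Environment and Reward

The learner's environment is a finite MDP without reward, $M^L=\{\mathcal S,\mathcal A,T^L,\gamma,P_0\}$, with $A:=|\mathcal A|\ge2$ and $\gamma\in(0,1)$. The unknown reward is a function $R:\mathcal S\to[0,1]$. We write $H:=1/(1-\gamma)$.

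For a stationary policy $\pi$ acting in $M^L$, let $P^\pi_k$ be the law of the state at time $k$. Its state occupancy is $\rho^\pi:=(1-\gamma)\sum_{k\ge0}\gamma^kP_k^\pi$, and its return is $J(\pi):=H\langle\rho^\pi,R\rangle$.

### 2.2 Learner and Expert

Fix an opponent strength $\beta\in(0,1/2)$ and let $\alpha:=1-\beta$. The expert's environment $M^E$ differs from $M^L$ only in its dynamics:
$$
T^E(\cdot|s,a)=\alpha\,T^L(\cdot|s,a)+\beta\sum_b\pi^{\rm op}(b|s)\,T^L(\cdot|s,b),\tag{1}
$$
where $\pi^{\rm op}$ is an arbitrary unknown policy. These are the action perturbations of [3], over which the algorithms of [1, 2] optimize.

Let $V:\mathcal S\to[0,H]$ be the optimal value function of $M^E$, and put $q(s,a):=\langle T^L(\cdot|s,a),V\rangle$. The expert's policy $\pi^E$ is optimal in $M^E$, meaning that $\pi^E(\cdot|s)$ is supported on the maximizers of $q(s,\cdot)$ for every $s$.

An *instance* is a tuple $(M^L,R,\pi^{\rm op},\pi^E)$ of this kind. It has a *worst-case opponent* if every $\pi^{\rm op}(\cdot|s)$ is supported on the minimizers of $q(s,\cdot)$. It has *no ties* if $q(s,a)=q(s,b)$ implies $T^L(\cdot|s,a)=T^L(\cdot|s,b)$.

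The expert's occupancy in $M^E$ is $\rho:=\rho^{\mu^E}$, where $\mu^E:=\alpha\pi^E+\beta\pi^{\rm op}$. A *learner* is a possibly randomized map from the input $(M^L,\beta,\rho)$ to a policy. The policies $\mu$ with $\rho^\mu=\rho$ form a polytope $\Pi(\rho)$, given by the flow equations
$$
\rho(s')=(1-\gamma)P_0(s')+\gamma\sum_{s,a}\rho(s)\mu(a|s)T^L(s'|s,a),\qquad s'\in\mathcal S.\tag{2}
$$
This polytope contains $\mu^E$. Standard MCE IRL returns a member $\pi^{\rm mce}$ of maximum causal entropy.

### 2.3 Performance Gap

We measure a policy against the unperturbed expert, and we introduce two scale parameters:
$$
G(\pi):=J(\pi^E)-J(\pi),\qquad \Gamma:=\frac{\gamma\beta}{(1-\gamma)^2},\qquad \eta:=\frac{\beta}{1-\gamma}.
$$
Every instance satisfies $0\le G(\pi^{\rm mce})\le\Gamma$. The upper bound is what [1, Theorem 1] gives here after centering the reward. Since $\Gamma=\gamma\eta H$ and returns lie in $[0,H]$, we focus on small $\eta$.

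The gap in [1] is measured against the optimal return in $M^L$. It equals $G$ whenever $\pi^E$ is also optimal in $M^L$. This holds in the example of [1] and in all our lower-bound instances, so our theorems apply to their gap on that subclass. Appendix B.2 shows that some such restriction is needed.

## 3 Lower Bounds under Action Perturbations

This section states the minimax result and the construction behind it. The proofs are in Appendix C.

### 3.1 The Minimax Performance Gap

Fix $A,\gamma,\beta$ and $p\in(0,1]$. Let $G^*(p)$ be the infimum, over learners, of the worst expected gap on instances with $G(\pi^{\rm mce})\le p\Gamma$. The value $p=1$ imposes no restriction. Define
$$
\varphi_A(p):=\bar p-\frac{\bar p^{\,2}}{A-1},\qquad\text{where }\ \bar p:=\min\Big\{p,\frac{A-1}{2}\Big\}.
$$

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $\eta\le1/6$,*
$$
\varphi_A(p)-(A+4)\eta\ \le\ \frac{G^*(p)}{\Gamma}\ \le\ \varphi_A(p)+C\eta\log\frac1\eta .
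$$
*The lower bound holds already for instances with a worst-case opponent.*

For $p=1$, the constants for $A=2,3,4,5,\dots$ are $\frac14,\frac12,\frac23,\frac34,\dots$. The guarantee of occupancy matching can therefore always be improved, but with four actions two thirds of it must remain. The removable fraction tends to zero as $A$ grows. It also tends to zero with $p$, even for two actions.

### 3.2 Constructive Example

The example is built so that the states into which the opponent pushes the expert are visited exactly as often as those the expert chooses. Whenever we list fewer than $A$ actions at a state, the last one is repeated, and the probabilities of identical actions are added together.

Fix integers $1\le r\le N$, and set
$$
p=\frac rN,\qquad m=N(A-1),\qquad \Lambda=\frac1{1-\gamma+\gamma\beta p},\qquad w=\frac{2\beta\Lambda}{Nm(1-2\beta)},\qquad Z=1+w\binom m2 .
$$
The MDP $M^L$ has three kinds of states.

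- There are $m$ absorbing **exits** $u_1,\dots,u_m$, with initial probability $0$.
- There are $N$ **hubs**, each with initial probability $1/(NZ)$. Each hub owns $A-1$ of the exits and has one action leading to each of them. Its remaining action, *stay*, leads to a uniformly random hub.
- For each pair $i<j$ there is a **fork** with initial probability $w/Z$. Its actions lead to $u_i$ and to $u_j$.

A *scenario* is a set $B$ of $r$ exits with distinct owners. The exits in $B$ are *bad* and the others are *good*. The reward is $1$ at hubs, $(1-\gamma)\Lambda$ at good exits, and $0$ elsewhere.

At a hub, the expert stays. The opponent takes the hub's bad exit if there is one, and stays otherwise. At a fork with one good and one bad endpoint, the expert takes the good one and the opponent takes the bad one. At every other fork, both choose each endpoint with probability $1/2$.

**Theorem 2.** *Every scenario defines an instance with a worst-case opponent, in which $\pi^E$ is optimal in $M^L$ and $G(\pi^{\rm mce})\le p\Gamma/(1-2\beta)$. All scenarios give the same $\rho$. Every learner has, in some scenario, an expected gap of at least*
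$$
L:=\frac{w\gamma\Lambda}{Z}\cdot\frac{r(m-r)}2\ \ge\ \big(1-(A+1)\eta\big)\Big(p-\frac{p^2}{A-1}\Big)\Gamma .
$$

For $A\ge3$, the choice $N=r=1$ gives the constant $\frac{A-2}{A-1}$ with deterministic $T^L$. When $A=3$, this MDP has four states.

### 3.3 Performance Gap of Robust MCE IRL

Algorithm 1 of [1] takes gradient steps on the objective
$$
U(\theta):=\max_{\pi}\min_{y}\ \sum_s\rho^{\alpha\pi+\beta y}(s)\Big[\theta(s)+\mathrm{Ent}\big(\pi(\cdot|s)\big)\Big]-\langle\theta,\rho\rangle,\qquad\theta\in\mathbb R^{\mathcal S}.
$$
Here $\pi$ and $y$ range over policies, and $\mathrm{Ent}$ is the Shannon entropy. The algorithm returns the soft-max equilibrium policy $\pi_\theta$ of the maximizing player.

**Theorem 3.** *Consider the four-state instance with $A=3$, $N=r=1$ and $B=\{u_1\}$. The objective $U$ is bounded below. Along every sequence with $U(\theta_n)\to\inf U$,*
$$
G(\pi_{\theta_n})\ \to\ 2L\ \ge\ (1-4\eta)\,\Gamma .
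$$

In this instance the opponent model and its strength are both correct. Exact minimization of $U$ nevertheless gains nothing, to leading order, over the guarantee of standard MCE IRL. It selects the opponent that leaves the player the least entropy, and so commits to one of two indistinguishable scenarios. The theorem concerns global minimization; gradient steps may stop elsewhere.

## 4 An Optimal Learner via Quadratic Programming

### 4.1 Formulation

Theorem 3 suggests hedging between explanations. Among the policies that match $\rho$, we choose one that spreads a small amount of probability over as many actions as possible. We then remove that amount from every action. Write $x_+:=\max\{x,0\}$.

> **Algorithm (Spread-and-Trim).**
>
> **Input:** $M^L$, $\beta$, $\rho$, and a parameter $p\in(0,1]$, by default $p=1$.
>
> 1. Set $\tau:=2\bar p\beta/(A-1)$.
> 2. Compute a minimizer $\hat\mu$ over $\Pi(\rho)$ of $\ \Phi(\mu):=\sum_{s,a}\rho(s)\big(\tau-\mu(a|s)\big)_+^2$.
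>
> **Output:** the policy $\hat\pi(a|s)\propto\big(\hat\mu(a|s)-\tau\big)_+$.

With slack variables, step 2 is a convex quadratic program. It is therefore solvable in polynomial time on rational inputs [19].

### 4.2 Upper Bound on the Performance Gap

The policy $\hat\mu$ may be far from $\mu^E$. The following lemma shows that, on average, it still gives weight to the actions that the true opponent uses. The proofs for this section are in Appendix D.

**Lemma 1.** *If $A\tau\le1$, then*
$$
\sum_{s,a}\rho(s)\,\pi^{\rm op}(a|s)\big(\tau-\hat\mu(a|s)\big)_+\ \le\ \frac{(A-1)\tau^2}{4\beta}.
$$

Trimming therefore removes a definite part of the opponent's damage, although the learner does not know which actions caused it.

**Theorem 4.** *Let $\eta\le1/6$, and suppose that $g:=G(\pi^{\rm mce})/\Gamma\le p$. Then Spread-and-Trim satisfies*
$$
\frac{G(\hat\pi)}{\Gamma}\ \le\ \Big(\frac e\eta\Big)^{12\eta}\Big(\min\{g,\varphi_A(p)\}+\eta\Big)+6\eta .
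$$

The error terms depend only on $\eta$. The term $g$ in the minimum shows that, up to these errors, the algorithm is never worse than standard MCE IRL.

### 4.3 Exact Recovery with Two Actions

**Theorem 5.** *On every instance with $A=2$, a worst-case opponent and no ties, Spread-and-Trim with $p=1$ has $G(\hat\pi)=0$. This holds for all $\gamma\in(0,1)$ and $\beta\in(0,1/2)$.*

The example of [1, Theorem 4] satisfies these hypotheses after rescaling its reward. Theorem 2 with $A=2$ shows that ties cannot be allowed.

A third action cannot be allowed either. In the four-state example, multiply the reward of the good exit by $1-\zeta$, where $0<\zeta<1$. This removes all ties, leaves both policies unchanged, and multiplies the lower bound by $1-\zeta$.

## 5 Extension to Determined Instances

Theorem 2 relies on ambiguous data. One could still hope for a learner that does better whenever the data are unambiguous. Call an instance *determined* if its policy $\pi^E$ is optimal in $M^L$ for the reward of every instance with the same input $(M^L,\beta,\rho)$. A learner with unlimited computation has gap zero on determined instances, since it can output a policy that is optimal for all consistent rewards.

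**Theorem 6.** *Fix $A\ge3$ and rationals $\gamma,\delta\in(0,1)$ and $\beta\in(0,1/3)$. Let $L$ be the quantity in Theorem 2 for $N=r=1$. Suppose that a randomized polynomial-time learner has expected gap at most $(1-\delta)L$ on every determined instance with rational data and a worst-case opponent. Then $\mathsf{NP}=\mathsf{RP}$.*

Together with Theorem 4, this makes $\frac{A-2}{A-1}$ the exact leading constant for efficient learners on determined instances, unless $\mathsf{NP}=\mathsf{RP}$. The proof, in Appendix E, adds states of small total mass to the example. They identify the bad exit, but only through the satisfying assignment of a Boolean formula.

## 6 Related Work

The closest work is [1], from which we take the problem. The set (1) is the probabilistic action-robust model of Tessler, Efroni and Mannor [3]. The follow-up [2] uses it with observed state transitions and evaluates the policy in the expert's environment. Lobel and Parr [7] proved a tight simulation lemma, which improves $\Gamma$ only in lower-order terms when $\eta$ is small. Our hubs are a version of the leaking state in their tightness example.

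Skalse and Abate [10] study the sensitivity of inferred rewards to misspecified dynamics. Schlaginhaufen and Kamgarpour [11] bound the error of transferring regularized rewards between environments. Mai and Jaillet [12] infer rewards from the decisions of a robust expert by maximum likelihood. Sriraman et al. [13] and Lee et al. [14] also compete with a clean expert from corrupted data. They observe actions and study sample complexity, whereas our gap persists with an exactly known state occupancy.

Several of our tools are standard. Optimizing over flow constraints for imitation is as in [5]. Identity (3) below is a form of the performance difference lemma [9]. The optimality argument in Lemma 1 follows the link between generalized maximum entropy and minimax decisions developed by Grünwald and Dawid [8]. Kane et al. [15] used unique satisfiability [16] to prove a computational–statistical gap in forward RL. Our pruning of candidate prefixes comes from the theory of membership comparable sets [17].

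## 7 Conclusions

Under action perturbations, the worst-case guarantee of occupancy matching can be reduced by a fraction $1/(A-1)$ when $A\ge3$, and by no more. A convex program achieves this reduction, and exact minimization of the robust MCE IRL objective need not.

Our bounds match to first order in $\beta/(1-\gamma)$, for optimal experts and exact occupancies. We leave open the regime where $\beta/(1-\gamma)$ is of constant order, and the optimal constant when state transitions are observed. The experiments of [1] perturb the dynamics by uniform jumps, which generally lie outside (1), so our results do not conflict with them.

## A Appendix Structure

- Appendix B collects basic identities and discusses the benchmark.
- Appendix C proves Theorems 2, 1 and 3, in that order.
- Appendix D proves Lemma 1 and Theorems 4 and 5. It does not depend on Appendix C.
- Appendix E proves Theorem 6.

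## B Further Details of Section 2

### B.1 Basic Identities

Let $\ell(s,a):=\max_bq(s,b)-q(s,a)\in[0,H]$ and $\ell_\pi(s):=\sum_a\pi(a|s)\ell(s,a)$. Write $\ell_{\rm op}$ for $\ell_{\pi^{\rm op}}$. Optimality of the expert means that $\ell_{\pi^E}=0$.

**Returns.** The Bellman equation of $M^E$ reads $V(s)=R(s)+\gamma\max_bq(s,b)-\gamma\beta\ell_{\rm op}(s)$. For every policy $\pi$, it gives
$$
R(s)+\gamma\sum_a\pi(a|s)q(s,a)-V(s)=\gamma\big(\beta\ell_{\rm op}(s)-\ell_\pi(s)\big).
$$
Average this under $P_k^\pi$, multiply by $\gamma^k$, and sum over $k\ge K$. The left side telescopes, so for every $K\ge0$,
$$
\sum_{k\ge K}\gamma^k\langle P_k^\pi,R\rangle-\gamma^K\langle P_K^\pi,V\rangle=\gamma\sum_{k\ge K}\gamma^k\langle P_k^\pi,\beta\ell_{\rm op}-\ell_\pi\rangle.\tag{3}
$$
We have $J(\pi^{\rm mce})=H\langle\rho,R\rangle=\langle P_0,V\rangle$. Taking $K=0$ and $\pi=\pi^E$ therefore gives
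$$
G(\pi^{\rm mce})=\gamma\beta H\langle\rho^{\pi^E},\ell_{\rm op}\rangle\in[0,\Gamma].\tag{4}
$$

**Flows.** Let $\mu\in\Pi(\rho)$ and $W\in\mathbb R^{\mathcal S}$. By (2),
$$
\gamma\sum_{s,a}\rho(s)\mu(a|s)\langle T^L(\cdot|s,a),W\rangle=\langle\rho-(1-\gamma)P_0,W\rangle,\tag{5}
$$
which does not depend on $\mu$. Taking $W=V$ and comparing $\mu$ with $\mu^E$ yields
$$
\langle\rho,\ell_\mu\rangle=\beta\langle\rho,\ell_{\rm op}\rangle\qquad\text{for all }\mu\in\Pi(\rho).\tag{6}
$$

**Domination.** Suppose that two policies satisfy $\mu\ge(1-t)\pi$ entrywise, with $0\le t<1$. Then
$$
P_k^\mu\ge(1-t)^kP_k^\pi\qquad\text{and}\qquad \mathrm{TV}(\rho^\mu,\rho^\pi)\le tH.\tag{7}
$$
The first inequality follows by induction. It gives $\mathrm{TV}(P_k^\mu,P_k^\pi)\le kt$, and the second follows from $(1-\gamma)\sum_kk\gamma^k\le H$.

### B.2 The Choice of Benchmark

Consider a start state whose two actions lead to an absorbing state $c$ and to a state $h$. At $h$ one can remain or move to an absorbing pit. The expert chooses $c$ at the start and remains at $h$. The opponent chooses $h$ at the start and the pit at $h$.

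Let $\Lambda=1/(1-\gamma\alpha)$. This expert is optimal for both of the following rewards, whose unlisted values are zero:

- $R(h)=1$ and $R(c)=(1-\gamma)\Lambda$;
- $R(c)=1$.

A learner that enters $h$ with probability at least $\eta$ falls short of the optimal return in $M^L$ by at least $\gamma\eta H=\Gamma$ under the second reward. Any other learner falls short under the first by at least
$$
(1-\eta)\gamma(H-\Lambda)\ge\gamma\,\frac{1-\eta}{1+\eta}\,\Gamma.
$$
Thus, if $\pi^E$ may be suboptimal in $M^L$ and the benchmark is the optimal return, no constant-factor improvement is possible as $\gamma\to1$ and $\eta\to0$.

## C Further Details of Section 3

### C.1 Proof of Theorem 2

**The scenarios are instances.** Since $\Lambda\le H$, the reward lies in $[0,1]$. Consider the value function of the prescribed expert in $M^E$. It equals $\Lambda$ at good exits and $0$ at bad exits. It equals $1+\gamma\alpha\Lambda$ at the $r$ hubs that own a bad exit, and $1+\gamma\Lambda$ at the other hubs. Indeed, these hub values average to $1+\gamma(1-\beta p)\Lambda=\Lambda$, so they solve the policy evaluation equations.

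At a hub, the expected next value is therefore $\Lambda$ for *stay* and for good exits, and $0$ for a bad exit. At every state, the expert uses only maximizing actions and the opponent only minimizing actions. Hence the expert is optimal in $M^E$ and the opponent is worst-case.

In $M^L$, staying forever earns the largest possible value $H$ from a hub. At a fork, the expert takes a best endpoint. So $\pi^E$ is optimal in $M^L$ from every state.

**The occupancy does not depend on $B$.** Forks are visited only at time $0$. At time $k$, each hub has probability $(1-\beta p)^k/(NZ)$, so its expected discounted number of visits is $\Lambda/(NZ)$.

Up to the common factor $\gamma/Z$, the occupancy of a good exit and that of a bad exit are, respectively,
$$
w\Big[\frac{m-r-1}2+\alpha r\Big]\qquad\text{and}\qquad\frac{\beta\Lambda}N+w\Big[\frac{r-1}2+\beta(m-r)\Big].
$$
Their difference is $wm(\tfrac12-\beta)-\beta\Lambda/N=0$. All exits thus have the same occupancy, whatever $B$ is.

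**The gap of MCE IRL.** Call a fork *split* if exactly one of its endpoints is bad. There are $r(m-r)$ split forks, and
$$
w\,r(m-r)=\frac{2\beta\Lambda}{1-2\beta}\Big(p-\frac{p^2}{A-1}\Big).\tag{8}
$$
Using $H-\Lambda=\gamma\beta pH\Lambda$, $\Lambda\le H$ and $Z\ge1$, we obtain
$$
G(\pi^{\rm mce})=\frac{H-\Lambda+w\,r(m-r)\gamma\beta\Lambda}{Z}\le p\Gamma\Big(1+\frac{2\beta}{1-2\beta}\Big)=\frac{p\Gamma}{1-2\beta}.
$$

**The lower bound.** Since $\pi^E$ is optimal from every initial state, each policy satisfies
$$
G(\pi)\ \ge\ \frac{w\gamma\Lambda}{Z}\sum_{f\text{ split}}\pi(\text{bad endpoint}\,|\,f).\tag{9}
$$
Draw $B$ uniformly among the scenarios. The learner's output is independent of $B$. Each exit is bad with probability $r/m$, and hence
$$
\Pr[u_i\in B,\ u_j\notin B]=\Pr[u_j\in B,\ u_i\notin B].
$$
Whatever $\pi$ does at a fork, that fork's expected contribution to the sum in (9) is half the probability that it is split. The expected sum is $r(m-r)/2$, so some scenario has expected gap at least $L$.

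Finally, (8) gives
$$
L=\frac{\gamma\beta\Lambda^2}{(1-2\beta)Z}\Big(p-\frac{p^2}{A-1}\Big).
$$
Here $\Lambda\ge H/(1+\eta)$ and $(1-2\beta)Z=1-2\beta+\beta\Lambda(m-1)/N\le1+(A-1)\eta$. The claim follows from $(1+\eta)^{-2}(1+(A-1)\eta)^{-1}\ge1-(A+1)\eta$. ∎

### C.2 Proof of Theorem 1

The upper bound follows from Theorem 4, because $(e/\eta)^{12\eta}=1+O(\eta\log(1/\eta))$ on $(0,1/6]$.

For the lower bound, choose a rational $r/N\in[(1-3\eta)\bar p,\,(1-2\eta)\bar p]$ and apply Theorem 2. Since $\beta\le\eta$, the resulting instances have $G(\pi^{\rm mce})\le p\Gamma$. On $[0,\bar p]$, the function $x\mapsto x-x^2/(A-1)$ is $1$-Lipschitz and takes values in $[0,1]$. Therefore $L/\Gamma\ge\varphi_A(p)-3\eta-(A+1)\eta$. ∎

### C.3 Proof of Theorem 3

Call the hub $h$ and the fork $f$. The three actions at $f$ lead to $u_1,u_2,u_2$, and $\beta\Lambda=(\alpha-\beta)w$. Matching the occupancies of $h$ and $u_1$ shows that $\mu\in\Pi(\rho)$ if and only if
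$$
\mu(\text{stay}|h)=\alpha\qquad\text{and}\qquad\Lambda\,\mu(u_1|h)+w\,\mu(u_1|f)=\alpha w.\tag{10}
$$

**Matching against a fixed opponent.** For a deterministic policy $y$, define
$$
\Pi_y:=\{\pi:\alpha\pi+\beta y\in\Pi(\rho)\},\qquad E_y:=\max_{\pi\in\Pi_y}\sum_s\rho(s)\,\mathrm{Ent}(\pi(\cdot|s)).
$$
To see that $\Pi_y$ is nonempty, choose $k$ with $y(h)\in\{\text{stay},u_k\}$. Let $\mu^{(k)}$ be the mixture $\mu^E$ of scenario $\{u_k\}$, using the same copy as $y$ among identical actions. It gives probability at least $\beta$ to the action of $y$ at every state. Hence $(\mu^{(k)}-\beta y)/\alpha\in\Pi_y$.

The exits contribute $E_0:=(\rho(u_1)+\rho(u_2))\log3$ to $E_y$. We have $E_y>E_0$ exactly when some member of $\Pi_y$ randomizes at $h$ or at $f$. There are four cases.

1. If $y(h)=\text{stay}$, the policy just constructed randomizes at $h$.
2. If $y(h)=u_k$ and $y(f)\ne u_k$, it has $\pi(u_k|f)=\beta/\alpha\in(0,1)$.
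3. If $y(h)=y(f)=u_1$, the player can randomize between the two actions from $f$ to $u_2$.
4. If $y(h)=y(f)=u_2$, then (10) forces $\pi(\text{stay}|h)=1$ and $\pi(u_1|f)=1$.

So $E_y=E_0$ in case 4, and $E_y>E_0$ otherwise.

**The objective.** Let $U_y(\theta)$ be defined like $U(\theta)$, with the opponent fixed to $y$. Then $U\le U_y$. In terms of the player's state–action occupancy, $U_y$ maximizes over a compact polytope a function that is continuous and concave in that occupancy and affine in $\theta$. The minimax theorem [18] allows us to exchange $\inf_\theta$ with this maximum, which gives $\inf_\theta U_y=E_y$. In particular, $\inf U\le E_0$.

Given $\theta$, let $W$ be the fixed point of the $\gamma$-contraction
$$
W(s)=\theta(s)+\log\sum_a e^{\gamma\alpha\langle T^L(\cdot|s,a),W\rangle}+\gamma\beta\min_a\langle T^L(\cdot|s,a),W\rangle .
$$
The policy $\pi_\theta$ is the associated soft-max policy. Let $y_\theta$ deterministically choose a minimizing action. By their respective Bellman equations, these two policies are best responses to each other, so $U(\theta)=U_{y_\theta}(\theta)$.

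Let $\pi_y$ attain $E_y$. Telescoping the soft Bellman equation along $\pi_{y_\theta}$, whose occupancy against $y_\theta$ is $\rho$, gives
$$
U(\theta)=E_{y_\theta}+\sum_s\rho(s)\,\mathrm{KL}\big(\pi_{y_\theta}(\cdot|s)\,\big\|\,\pi_\theta(\cdot|s)\big)\ \ge\ E_0 .
$$
Thus $\inf U=E_0$.

There are finitely many deterministic opponents. Along a minimizing sequence, $y_{\theta_n}$ is therefore eventually in case 4, and the divergences tend to zero. It follows that $\pi_{\theta_n}(\text{stay}|h)\to1$ and $\pi_{\theta_n}(u_1|f)\to1$. Since $u_1$ is the bad exit, the gap tends to $w\gamma\Lambda/Z=2L$. ∎

## D Further Details of Section 4

### D.1 Proof of Lemma 1

Let $d(s,a):=(\tau-\hat\mu(a|s))_+$. The function $\Phi$ is differentiable, and its gradient at $\hat\mu$ has entries $-2\rho(s)d(s,a)$. Since $\Pi(\rho)$ is convex and contains $\mu^E$, optimality of $\hat\mu$ gives
$$
\sum_{s,a}\rho(s)\,d(s,a)\,\mu^E(a|s)\ \le\ \sum_{s,a}\rho(s)\,d(s,a)\,\hat\mu(a|s).
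$$
On the left, $\mu^E\ge\beta\pi^{\rm op}$. On the right, $x(\tau-x)_+\le\tau^2/4$ for every $x\ge0$. Moreover, at each state some action has $\hat\mu(a|s)\ge1/A\ge\tau$ and contributes nothing. The right side is therefore at most $(A-1)\tau^2/4$. ∎

### D.2 Proof of Theorem 4

We have $\tau\le\beta$ and $A\tau\le t:=3\beta\le1/2$. The normalizing constants of $\hat\pi$ are at least $1-t$, so
$$
(1-t)\hat\pi\le(\hat\mu-\tau)_+\le\hat\mu.\tag{11}
$$
By (7), $\mathrm{TV}(\rho,\rho^{\hat\pi})\le3\eta$ and $\mathrm{TV}(\rho,\rho^{\pi^E})\le\eta$. Together with (4), the latter gives
$$
\langle\rho,\ell_{\rm op}\rangle\le(g+\eta)H.\tag{12}
$$

**Step 1: the loss under $\rho$.** Let $D:=\sum_{s,a}\rho(s)\ell(s,a)(\hat\mu(a|s)-\tau)_+$. By (6),
$$
D=\beta\langle\rho,\ell_{\rm op}\rangle-\sum_{s,a}\rho(s)\ell(s,a)\min\{\hat\mu(a|s),\tau\}.
$$
In particular, $D\le\beta H(g+\eta)$.

The subtracted terms are nonnegative, so multiplying each by $\pi^{\rm op}(a|s)\le1$ can only increase the right side. We then use $\min\{\hat\mu,\tau\}=\tau-d$, the bound $\ell\le H$, Lemma 1 and (12):
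$$
\begin{aligned}
D&\le(\beta-\tau)\langle\rho,\ell_{\rm op}\rangle+\sum_{s,a}\rho(s)\pi^{\rm op}(a|s)\ell(s,a)d(s,a)\\
&\le\beta H\Big[\Big(1-\frac{2\bar p}{A-1}\Big)(p+\eta)+\frac{\bar p^{\,2}}{A-1}\Big].
\end{aligned}
$$
Either $\bar p=p$ or the factor $1-2\bar p/(A-1)$ vanishes. In both cases the bracket is at most $\varphi_A(p)+\eta$. Hence
$$
D\le\beta H\big(\min\{g,\varphi_A(p)\}+\eta\big).\tag{13}
$$

**Step 2: the return.** Applying (3) with $K=0$ to $\pi^E$ and to $\hat\pi$ gives
$$
G(\hat\pi)=\gamma\beta H\langle\rho^{\pi^E}-\rho^{\hat\pi},\ell_{\rm op}\rangle+\gamma\sum_{k\ge0}\gamma^k\langle P_k^{\hat\pi},\ell_{\hat\pi}\rangle.
$$
The first term is at most $\gamma\beta H\cdot4\eta H=4\eta\Gamma$. We split the sum at $K:=1+\lceil2H\log(1/\eta)\rceil$. This choice ensures
$$
\gamma^K\le\gamma\eta^2\qquad\text{and}\qquad(1-t)^{-K}\le e^{2tK}\le(e/\eta)^{12\eta}.
$$
For the terms with $k<K$, we use (7), (11) and $\rho^{\hat\mu}=\rho$:
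$$
\gamma\sum_{k<K}\gamma^k\langle P_k^{\hat\pi},\ell_{\hat\pi}\rangle\le\gamma(1-t)^{-(K-1)}H\langle\rho,\ell_{\hat\pi}\rangle\le\gamma(1-t)^{-K}HD.
$$
For the remaining terms, we use (3), $R\ge0$, $V\le H$ and $\ell_{\rm op}\le H$:
$$
\gamma\sum_{k\ge K}\gamma^k\langle P_k^{\hat\pi},\ell_{\hat\pi}\rangle\le\gamma^K(H+\Gamma)\le2\gamma\eta^2H=2\eta\Gamma.
$$
Adding the three estimates and substituting (13) proves the theorem. ∎

### D.3 Proof of Theorem 5

Here $\tau=\beta$. At a state whose two actions have different transition laws, $\mu^E$ gives probability $\alpha$ to the better action and $\beta$ to the worse. At all other states we may replace $\mu^E$ by the uniform distribution without changing the occupancy. Thus $\min\Phi=0$, and $\hat\mu(a|s)\ge\beta$ whenever $\rho(s)>0$.

At these states, $\ell_{\hat\mu}(s)\ge\beta\max_a\ell(s,a)=\beta\ell_{\rm op}(s)$. By (6), equality holds at each of them. So $\hat\mu$ gives exactly $\beta$ to the worse action whenever there is one, and trimming removes that action.

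The policies $\hat\pi$ and $\pi^E$ therefore induce the same transitions on the support of $\rho$. By (7), this support contains every state that $\pi^E$ reaches in $M^L$. Hence $J(\hat\pi)=J(\pi^E)$. ∎

## E Further Details of Section 5

We prove Theorem 6 using the following consequence of the Valiant–Vazirani theorem [16]. If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable Boolean formula, then $\mathsf{NP}=\mathsf{RP}$.

Throughout, $N=r=1$ and $m=A-1\ge2$. The *core* is the MDP of Section 3.2, and $h$ is its hub.

### E.1 Encoding a Linear System

Consider a system of integer equations $\sum_ic_{ji}\xi_i=b_j$ that has exactly one solution $\xi^*\in\{0,1\}^n$. Suppose that exactly one of $\xi_1^*,\dots,\xi_m^*$ equals $1$, and denote its index by $k$.

We extend the core so that its absorbing states are $u_i,\bar u_i$ for $i\le n$, together with two states $o$ and $z$. The states $u_1,\dots,u_m$ remain the exits of the core. For a function $W$ on the absorbing states, write $\Delta(v):=W(o)-W(v)$. We add two kinds of *check states*.

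**Exclusion states.** For each $i$, add a state whose actions lead to $u_i$, $\bar u_i$ and $o$. Its *prescribed mixture* is $(\beta,\beta,1-2\beta)$.

**Equation states.** Consider the relations
$$
\Delta(u_i)+\Delta(\bar u_i)=\Delta(z)\quad\text{for all }i,\qquad\sum_ic_{ji}\Delta(u_i)=b_j\Delta(z)\quad\text{for all }j.\tag{14}
$$
Each nontrivial relation sets to zero a linear form in $W$ whose coefficients sum to zero. Normalizing its positive and negative parts writes it as $\langle\nu_+,W\rangle=\langle\nu_-,W\rangle$ for two probability distributions $\nu_\pm$. Add a state whose actions have transition laws $\nu_+$ and $\nu_-$. Its prescribed mixture is $(\frac12,\frac12)$.

The initial distribution is that of the core with weight $1-\delta/2$, and uniform on the check states with weight $\delta/2$.

For $j\le m$, let $\mu^{(j)}$ play the mixture $\mu^E$ of scenario $\{u_j\}$ in the core, and the prescribed mixtures at the check states. By Theorem 2 and linearity in the initial distribution, $\rho:=\rho^{\mu^{(j)}}$ does not depend on $j$. The input $(M^L,\beta,\rho)$ can therefore be computed in polynomial time without knowing $\xi^*$.

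**Lemma 2.** *This input arises from a determined instance with a worst-case opponent, whose restriction to the core is scenario $\{u_k\}$.*

*Proof.* **Existence.** Define $\chi(u_i)=\xi_i^*$, $\chi(\bar u_i)=1-\xi_i^*$, $\chi(z)=1$ and $\chi(o)=0$. Give each absorbing state $v$ the reward $(1-\gamma)\Lambda(1-\chi(v))$, and give the check states reward $0$. In the core, use scenario $\{u_k\}$. The values of the absorbing states have $\Delta=\Lambda\chi$, which satisfies (14).

At an equation state both actions are equally good, and both players choose each with probability $1/2$. At an exclusion state, exactly one of $u_i,\bar u_i$ has value $0$, and the opponent chooses it. The expert chooses the other with probability $\beta/\alpha$, and $o$ with probability $(1-2\beta)/\alpha$. This is an instance with a worst-case opponent and $\mu^E=\mu^{(k)}$.

**Constraints on other instances.** Take any instance with the same input. Let $R'$, $V'$, $q'$ and $\mu'$ be its reward, value function, expected next values and mixture. Put
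$$
\psi(s):=\alpha\max_aq'(s,a)+\beta\min_aq'(s,a).
$$
Choose $j\le m$ minimizing $V'(u_j)$. At every state, $\mu^{(j)}$ puts probability at least $\beta$ on a minimizer of $q'(s,\cdot)$. At the hub, this holds because *stay* or $u_j$ is a minimizer. Elsewhere, every distinct action has probability at least $\beta$. Since the expert of the other instance is optimal, we get
$$
\sum_a\mu^{(j)}(a|s)q'(s,a)\ \le\ \psi(s)\ \le\ \sum_a\mu'(a|s)q'(s,a).
$$
By (5), the two outer expressions have the same $\rho$-average. Every nonabsorbing state has positive occupancy, so equality holds at each of them. Thus, after mass $\beta$ is removed from a minimizer, the rest of $\mu^{(j)}(\cdot|s)$ is supported on maximizers.

Now let $\Delta$ be computed from $W=V'$. The last observation has three consequences.

- At an equation state both actions have probability $\frac12>\beta$, so both are maximizers. Hence (14) holds.
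- At an exclusion state, $o$ has probability $1-2\beta>\beta$, so it is a maximizer. So is at least one of $u_i,\bar u_i$. Hence $\Delta(u_i)$ and $\Delta(\bar u_i)$ are nonnegative, and one of them is zero.
- At the hub, *stay* has probability $\alpha>\beta$, so it is a maximizer.

**Determination.** By the first two points, $\Delta(z)\ge0$ and $\Delta(u_i)\in\{0,\Delta(z)\}$. If $\Delta(z)=0$, then $\Delta$ vanishes. Otherwise $(\Delta(u_i)/\Delta(z))_i$ is a Boolean solution of the system, and so equals $\xi^*$. In both cases $\Delta=\Delta(z)\chi$.

Forks and check states lead only to absorbing states, whose values under $R'$ are $V'(o)-\Delta(z)\chi(v)$ in both environments. The choices of $\pi^E$ at these states minimize the expectation of $\chi$, so they are optimal for $R'$.

By the third point, $V'(h)\le R'(h)+\gamma V'(h)$ and $V'(h)\ge V'(u_i)$ for $i\le m$. Hence $R'(h)\ge(1-\gamma)V'(h)\ge R'(u_i)$, and staying forever is optimal in $M^L$. So $\pi^E$ is optimal in $M^L$ for $R'$. ∎

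### E.2 Proof of Theorem 6

**Excluding one index.** Run the assumed learner on the input of Lemma 2. For its output $\pi$ and each $j\le m$, let
$$
n_j:=\sum_{\text{forks }f}\pi(u_j|f)\in[0,m-1].
$$
These numbers always average to $(m-1)/2$. As in (9),
$$
G(\pi)\ge\Big(1-\frac\delta2\Big)\frac{w\gamma\Lambda}{Z}\,n_k,\qquad\text{while}\qquad L=\frac{w\gamma\Lambda}Z\cdot\frac{m-1}2 .
$$
Since $1-\delta\le(1-\delta/2)^2$, the learner's guarantee implies $\mathbb E\,n_k\le(1-\delta/2)(m-1)/2$. Some other index has expectation at least $(m-1)/2$.

Repeat the learner $O(\delta^{-2}\log(m/\varepsilon))$ times, and return the index with the largest empirical mean. By Hoeffding's inequality, this index differs from $k$ with probability at least $1-\varepsilon$.

**Excluding one prefix.** Let $F$ be a formula with a unique satisfying assignment $\sigma^*$. Let $\omega_1,\dots,\omega_m$ be distinct binary strings of equal length. For an assignment $\sigma$, define $k(\sigma)=j$ if $\omega_j$ is a prefix of $\sigma$, and $k(\sigma)=1$ if there is no such $j$.

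Build a circuit of AND and NOT gates that computes $F(\sigma)$ and the bits $\xi_j=\mathbf 1[k(\sigma)=j]$ for $j\le m$. Encode it by linear equations in Boolean variables as follows.

- A gate $b=\neg a$ becomes $a+b=1$.
- A gate $c=a\wedge b$ becomes $a+b=2c+c'$, with a fresh variable $c'$.
- The output of $F$ is required to equal $1$.

The resulting system has exactly one Boolean solution, and its index is $k=k(\sigma^*)$. The previous step returns some $j\ne k(\sigma^*)$ with probability at least $1-\varepsilon$. In that event, $\omega_j$ is not a prefix of $\sigma^*$.

**Finding the assignment.** Maintain a list of at most $m-1$ strings of equal length, one of which is a prefix of $\sigma^*$. Start with the empty string. In each round, extend every string by $0$ and by $1$. While the list has at least $m$ members, apply the previous step to $m$ of them and delete the string it returns.

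If $F$ has $n_F$ variables, there are at most $(m-1)n_F$ deletions. With $\varepsilon=1/(2mn_F)$, the final list contains $\sigma^*$ with probability at least $1/2$, and we find it by testing each member. The procedure runs in polynomial time, so $\mathsf{NP}=\mathsf{RP}$. ∎
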